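# The Randomized Communication Complexity of Instant-Runoff Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits must $n$ voters send in order to determine the Instant-Runoff Voting (IRV) winner among $m$ candidates? De Panafieu, Durand and Lang [2026] obtained the answer $\Theta(n(\log m)^2)$ for deterministic protocols, with a lower bound that uses at least $m!$ voters. We remove both restrictions and determine the leading constant. For IRV with a fixed tie-breaking order, and for every fixed error probability below $1/2$, the randomized communication complexity is

$$(1+o(1))\Big(n\log_2 m+\frac{\ln 2}{2}\,n\,\big(\log_2\min\{n,m\}\big)^2\Big)$$

as $\min\{n,m\}\to\infty$, whatever the relative sizes of $n$ and $m$. The deterministic protocol of Conitzer and Sandholm [2005] attains this bound, so randomization saves only a vanishing fraction of the communication. The expression is correct up to constant factors for all $n\ge1$ and $m\ge2$. The asymptotic lower bound also holds for Single Transferable Vote (STV) with the Droop quota and a fixed number of seats.

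## 1 Introduction

Ranking a long list of candidates is demanding, and an IRV count reads only a small part of a typical ballot. It is therefore natural to ask voters for their preferences only when these are needed. Communication complexity measures how much such interactive elicitation can save.

Conitzer and Sandholm [2005] gave a protocol for IRV that uses $O(n(\log m)^2)$ bits. De Panafieu, Durand and Lang [2026] proved a matching lower bound by constructing a fooling set. Their theorem leaves two questions open.

The first concerns the size of the electorate. Their fooling set has at least $m!$ voters, which exceeds the world population as soon as $m=14$. It does not exclude better protocols when $n$ is polynomial in $m$, or when candidates outnumber voters.

The second concerns randomization. Fooling sets do not give comparable lower bounds for protocols that may err. This particular one consists of the reorderings of a single profile, and membership in it can be tested with $O(n)$ bits and small constant error: hash every ranking to a random bit, count the voters who report a one, and repeat a few times. Its size is thus no obstacle to a randomized protocol.

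We answer both questions. Throughout, $\log$ is the binary logarithm, and

$$\mu=\min\{n,m\},\qquad \Phi(n,m)=n\log m+\frac{\ln2}{2}\,n(\log\mu)^2 .$$

We prove that, with a fixed tie-breaking order, the deterministic and the bounded-error communication complexities of IRV are both $(1+o(1))\Phi(n,m)$ as $\mu\to\infty$. For instance, $\Omega(n(\log m)^2)$ bits are needed even with $n=\lceil\sqrt m\rceil$ voters and a success probability of $51\%$.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 proves the main theorem. Section 5 treats elections of arbitrary size, expected communication, and STV. Section 6 lists some remaining questions.

## 2 Background and Related Work

### 2.1 Communication Complexity of Voting Rules

The model is due to Conitzer and Sandholm [2005], who determined the deterministic complexity of most common rules. Later work relaxes the goal, asking for an approximate winner [Service and Adams, 2012] or for a candidate of low distortion [Mandal et al., 2019; Chen et al., 2026]. We ask for the exact winner and allow a probability of failure.

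### 2.2 Elicitation for IRV

Ayadi et al. [2019] study truncated ballots and practical improvements to interactive elicitation. Bhattacharyya and Dey [2015] show that sampling finds the winner when the margin of victory is large. Halpern et al. [2024] prove that randomized algorithms cannot reliably find it from queries about proper subsets of the candidates. We make no assumption on margins or on the form of the queries.

The closest result, and to our knowledge the best previous lower bound, is that of de Panafieu et al. [2026]. Although their theorem is stated up to a constant factor, their count of the fooling set already gives the constant $(\ln 2)/2$ for deterministic protocols when $m!$ divides $n$. We borrow from their construction the principle that all scores should stay nearly equal throughout the count.

### 2.3 Origins of the Techniques

Storing a bit in the survival of one of two candidates goes back at least to Bartholdi and Orlin [1991]. Csar et al. [2017] showed that computing the IRV winner is P-complete, so the rule is known to simulate circuits. We need a simulation that uses only $o(n)$ voters, and we build one directly.

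Our analysis uses the cube inequality of Babai, Nisan and Szegedy [1992]. It also uses the multiplicativity of cube averages, in the same way as the XOR lemmas of Viola and Wigderson [2008].

## 3 Framework

### 3.1 Instant-Runoff Voting

A *profile* assigns to each of $n$ voters a strict ranking of the candidates $0,\dots,m-1$. The *score* of an active candidate is the number of voters who rank it above all other active candidates. IRV repeatedly eliminates an active candidate of lowest score, choosing the largest index in case of a tie. The last active candidate wins.

### 3.2 Protocols

A *deterministic protocol* is a finite binary tree. At each internal node, a designated voter sends a bit that depends on her ranking. Each leaf names a candidate. Thus every voter may see the whole history, and only the voters' bits are charged. The inputs reaching a given node form a *rectangle*, that is, a product of one set per participant.

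A *randomized protocol* is a probability distribution over deterministic protocols. Its cost is the largest number of bits sent in any execution. We write $R_\varepsilon(n,m)$ for the least cost of a randomized protocol that, on every profile, returns the IRV winner with probability at least $1-\varepsilon$. We write $D(n,m)$ for the deterministic complexity.

### 3.3 Cube Averages

Let $\xi_1,\dots,\xi_k$ be independent random variables, and let $F$ be a $\pm1$-valued function of them. Taking two independent copies $\xi_i^0,\xi_i^1$ of each variable, define

$$\operatorname{Cube}(F)=\mathbb E\prod_{e\in\{0,1\}^k}F(\xi_1^{e_1},\dots,\xi_k^{e_k})\in[0,1].$$

Suppose that $G_1,\dots,G_k$ are $\pm1$-valued and that $G_i$ does not depend on $\xi_i$. Then $k$ applications of the Cauchy–Schwarz inequality give

$$\big|\mathbb E[F\,G_1\cdots G_k]\big|^{2^k}\le \operatorname{Cube}(F)\tag{1}$$

[Babai et al., 1992; Viola and Wigderson, 2008].

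We set $\operatorname{sgn}(0)=1$. Let $U_1,\dots,U_k$ be independent, each a sum of $d$ independent uniform $\pm\frac12$ variables. Appendix A.2 shows that there is an absolute constant $\gamma\in(0,1)$ such that, for all $k\ge1$ and all $d$ above an absolute constant,

$$|\theta|\le k\sqrt d\quad\Longrightarrow\quad \operatorname{Cube}\big(\operatorname{sgn}(\theta+U_1+\dots+U_k)\big)\le1-\gamma^k.\tag{2}$$

## 4 Randomized Communication Complexity of IRV

Section 4.1 gives the upper bound. Section 4.2 defines a random input $x$ and a function $f(x)\in\{-1,1\}$. Sections 4.3 and 4.4 turn $x$ into a profile whose winner almost always reveals $f(x)$. Section 4.5 shows that predicting $f$ requires nearly all the information in the voters' random choices. Section 4.6 computes the resulting bound, and Section 4.7 discusses ties.

### 4.1 Cost of Progressive Preference Revelation

In the protocol of Conitzer and Sandholm [2005], called *Progressive Preference Revelation* (PPR) by de Panafieu et al. [2026], every voter first names her favorite. She speaks again only when her current candidate is eliminated.

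Candidates without votes are eliminated at no cost, which leaves at most $\mu$ candidates. When $j$ candidates are active, the loser has at most $n/j$ supporters. Hence

$$D(n,m)\le n\lceil\log m\rceil+\sum_{j=2}^{\mu}\frac nj\lceil\log j\rceil\le\Phi(n,m)+O\big(n(1+\log\mu)\big).\tag{3}$$

### 4.2 Definition of the Hard Distribution

The main candidates come in blocks of geometrically decreasing size, which will be eliminated one after another. Within a block, candidates are paired into duels. A voter visits a prescribed sequence of blocks and supports a random candidate in each. The function $f$ is a parity of all the duel results. When $m$ is far larger than $n$, an extra layer makes the voters' first choices matter as well.

Fix $\delta\in(0,1/10)$. Until the end of Section 4.6, asymptotic notation refers to $\mu\to\infty$ and is uniform in $n$ and $m$. Implied constants may depend on $\delta$, and $\mu$ is assumed large enough. "With high probability" (w.h.p.) means with probability $1-o(1)$.

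**Blocks.** There are $N=\lfloor(1-\delta)n\rfloor$ *free voters*. For $t\ge0$, put

$$\pi=\frac{\delta}{1+\delta},\qquad \bar q_t=\mu^{1-\delta}(1-\delta)^t,\qquad q_t=\lceil\bar q_t\rceil,\qquad s_t=\frac{\pi N}{2\bar q_t}.$$

Let $L$ be the largest $t$ with $\bar q_t\ge\mu^\delta$. Then

$$L=\Theta(\log\mu),\qquad s_0=\Theta(n/\mu^{1-\delta})=\Omega(\mu^\delta),\qquad s_L=\Theta(n/\mu^\delta).$$

For $1\le t\le L$, *block* $t$ consists of $A_t=2q_t$ candidates, divided into $q_t$ *duels* $a=\{a^0,a^1\}$.

**Routes.** Each free voter has a fixed, public *route*, which is a subset of $\{1,\dots,L\}$. For $1\le t\le u\le L$, let $V_{t,u}$ be the set of free voters for whom $u$ is the smallest route element that is at least $t$. Write $V_t=V_{t,t}$. Appendix A.1 shows that the routes can be chosen so that

$$|V_t|=(1\pm\mu^{-\delta/2})\,2\bar q_ts_t,\qquad |V_{t,u}|=(1\pm\mu^{-\delta/2})\,2\bar q_us_{t+1}\quad(u>t).\tag{4}$$

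For each $t$ on her route, voter $v$ makes a *choice* $x_{v,t}$, uniformly distributed in block $t$.

**Wide elections.** Call the election *wide* if $\log m>(\log\mu)^{3/2}$. In that case $\mu=n=m^{o(1)}$. The following ingredients are present only in wide elections.

Each free voter $v$ has her own set of $A_0=\lfloor m/(2n)\rfloor$ *private candidates*, and makes a uniform choice $x_{v,0}$ among them. We let $V_0$ be the set of all free voters. We split $V_0$ into $J=\lceil N/\kappa\rceil$ *groups* of size at most $\kappa=\lceil n^{1/4}\rceil$.

Each group has a *table*, which marks each private candidate of its members with probability $\kappa^{-2}$. Voter $v$ is *marked* if $x_{v,0}$ is marked.

**Inputs and tests.** An *input* $x$ consists of all choices and tables. All choices and table entries are independent. Each free voter is a participant who holds her own choices, and each table is held by a separate participant. Conditioned on a rectangle, the participants' inputs remain independent. The vector of all choices is uniform on a set of size $2^H$, where

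$$H=\sum_t|V_t|\log A_t .$$

The sum runs over $1\le t\le L$, and also over $t=0$ in wide elections.

A *test* is a duel or a group. The *margin* $M_a(x)$ of a duel $a$ is the number of choices of $a^1$ minus the number of choices of $a^0$. The duel has value $1$ if $M_a(x)\ge0$. A group has value $1$ if none of its members is marked. All other values are $0$. Define

$$f(x)=\prod_{\text{tests }a}\big(2\operatorname{val}(a)-1\big).$$

A free voter *touches* her group and the duels that contain her choices.

**Typical inputs.** An input is *typical* if the following conditions hold.

- **(T1)** For $1\le t\le u\le L$, each candidate of block $u$ is chosen by $(1\pm\mu^{-\delta/3})s$ voters of $V_{t,u}$, where $s=s_t$ if $u=t$, and $s=s_{t+1}$ otherwise.
- **(T2)** For each duel of a block $t$ and each other test, at most $s_t\mu^{-\delta/3}$ voters touch both.
- **(T3)** Each candidate of a block $u$ is chosen by at most $s_1\mu^{-\delta/3}$ marked voters of $V_{1,u}$.

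By Chernoff bounds, a random input is typical w.h.p. (Appendix A.1).

### 4.3 Definition of the Profiles

**A parity circuit.** A *gate* with Boolean inputs $\xi_p$, integer weights $\alpha_p$ and threshold $T\ge1$ has value $\mathbf 1[\sum_p\alpha_p\xi_p\ge T]$. Let $j=\lceil3\log\log\mu\rceil$ and $B=2^j-1$. As is well known, the binary digits of a sum $S$ of at most $B$ bits are computed by the $j$ gates

$$y_i=\mathbf 1\Big[S-\sum_{i'>i}2^{i'}y_{i'}\ge2^i\Big],\qquad i=j-1,\dots,0 .$$

In particular, $y_0$ is the parity of $S$.

For $1\le t\le L$, the gates of *phase* $t$ form a balanced $B$-ary tree of such modules. This tree computes the parity of the duels of block $t$ together with the output of phase $t-1$. For $t=1$, that last input is replaced by the values of all the groups, if there are any. Each group is represented by a special gate of phase $0$, its *detector*, which has threshold $1$ and no incoming wire. The detector will receive the group's value directly from the ballots.

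Phase $t\ge1$ has at most $2q_t$ inputs. It therefore has $O(q_tj/B)=O(q_t/\log^2\mu)$ gates and depth $O(\log\mu)$. Here the depth of a gate is the length of a longest path to it from the inputs of its phase. The output gate of a phase is strictly deeper than its other gates.

We call duels and gates *nodes*. At each node, the threshold and the absolute weights of all incident wires sum to $O(\log^4\mu)$. Let $g_*$ be the output gate of phase $L$. Its value determines $f(x)$.

**Ballots.** Each gate $g$ is represented by two candidates $g^0,g^1$. In every node $p$, candidate $p^1$ has the smaller index. Put

$$b_t=\lfloor s_t/\log^2\mu\rfloor,\qquad \eta_t=s_t/\log^4\mu .$$

Define $b(p)=b_t$ for a duel of block $t$, and $b(p)=\lfloor s_0\rfloor$ for a detector. For a gate of depth $i$ in phase $t\ge1$, define $b(p)=\lfloor s_t+b_t+i\eta_t\rfloor$. We first specify a *prefix* of each ballot.

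- *Free voters.* Voter $v$ lists her choices $x_{v,t}$ in increasing order of $t$.
- *Ballast.* For each node $p$, there are $b(p)$ ballots $p^0\succ p^1$ and $b(p)$ ballots $p^1\succ p^0$.
- *Wires.* A wire of weight $\alpha$ from $p$ to $g$ contributes $|\alpha|$ ballots with prefix $p^1$. It also contributes $|\alpha|$ ballots with prefix $p^0\succ g^1$ if $\alpha>0$, or $p^0\succ g^0$ if $\alpha<0$.
- *Thresholds.* A gate $g$ with threshold $T$ contributes $T$ ballots with prefix $g^0$.
- *Inspectors.* A group with detector $g$ has $I=\lfloor(s_0+s_1)/2\rfloor$ inspectors. Each lists a *personal candidate* of her own, then the candidates marked by the group's table in index order, then $g^1$. Personal candidates have the largest indices of all.

**Sinks.** Votes that have served their purpose must be stored without affecting the result. Let $h=2b(g_*)-1$ and $r=\lceil\log\mu\rceil$. Add *sink* candidates $z_1,\dots,z_r$ and classes of voters $Z_1,\dots,Z_r$. Initially, each class consists of $h$ new voters with empty prefix. Add further voters with empty prefix to reach a total of $n$.

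Distribute all unassigned voters, except the ballast of $g_*$, by filling $Z_1,Z_2,\dots$ in turn up to the capacities $2^{i-1}h$. This is possible because $(2^r-1)h\ge n$. The assignment does not depend on $x$, and it ensures

$$|Z_i|\le h+\sum_{i'<i}|Z_{i'}|.\tag{5}$$

A ballot in $Z_i$ continues after its prefix with $z_i\succ g_*^1\succ g_*^0$, omitting any candidate already listed. Every ballot ends with the remaining candidates in index order. Candidates that have been given no role are *unused*. This defines a profile $P(x)$.

**Budget.** The numbers of auxiliary voters are as follows.

| Role | Number of voters |
|---|---|
| Ballast of duels and of gates in phases $t\ge1$ | $O(\sum_tq_ts_t/\log^2\mu)=O(n/\log\mu)$ |
| Wires and thresholds | $O(\mu^{1-\delta}\log^4\mu)$ |
| Inspectors and ballast of detectors | $O(Js_0)=O(n^{3/4+\delta})$ |
| Initial members of the classes | $O(n\mu^{-\delta}\log\mu)$ |

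The total is $o(n)$, so these voters fit beside the $N$ free voters. Nodes and sinks use $o(\mu)$ candidates. In wide elections, private and personal candidates use at most $m/2+n$ more, and $n=o(m)$. Thus $m$ candidates suffice.

### 4.4 Proof of the Simulation Property

We show that, **for every typical input $x$, the winner of $P(x)$ is $g_*^{\operatorname{val}(g_*)}$.**

A node is *decided* when the first of its two candidates is eliminated. The other one is its *survivor*, and it then holds all the ballast of the node. The decision is *correct* if the survivor of $p$ is $p^{\operatorname{val}(p)}$, where the value of a detector is that of its group. Every active sink has at least $h=(2+o(1))s_L$ votes. While all sinks are active, no ballot moves beyond its sink.

**Phase 0.** Unused candidates, and private candidates that were not chosen, have no votes and disappear first. If the election is not wide, this ends the phase.

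Otherwise, the personal candidates go next, since they have one vote each and the largest indices. If a group has a marked member, all its inspectors move to the private choice of one and the same marked member. If it has none, they move to the candidate $g^1$ of its detector.

Next, the private candidates with a single vote are eliminated. Those that remain have $I+1$ votes each. Only marked free voters are still held by private candidates. By (T1) and (T3), every block candidate now has at least $(1-o(1))s_1$ votes. The same bound holds for the gates of later phases.

In a detector $g$, candidate $g^0$ has $(1+o(1))s_0$ votes. The score of $g^1$ minus that of $g^0$ is $-1$ if the group has a marked member, and $I-1$ otherwise. Hence the detectors are decided next, and correctly. Their survivors have at least $2\lfloor s_0\rfloor>s_1$ votes. Finally, the remaining private candidates are eliminated. Their inspectors move to decided detectors or to sinks.

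**Phase $t\ge1$.** We maintain the following invariant at the start of phase $t$.

- Unused, private and personal candidates, and all blocks before $t$, have been eliminated.
- All gates of earlier phases have been decided correctly, and the survivors of the gates of phase $t-1$ are active.
- All sinks, and all candidates of blocks and phases from $t$ onward, are active.

Survivors of gates of phases before $t-1$ may be eliminated at any time. Their ballots pass only to decided gates or to sinks, so we can disregard these eliminations.

Both $s_t\mu^{-\delta/3}$ and $\log^4\mu$ are $o(\eta_t)$, and a free voter lists at most one candidate per block. By (T1), the other scores during the phase are as follows.

| Candidate | Score |
|---|---|
| In an undecided duel of block $t$ | $s_t+b_t+o(\eta_t)$ |
| In an undecided gate of phase $t$ and depth $i\ge1$ | $s_t+b_t+i\eta_t+o(\eta_t)$ |
| Survivor of a duel of block $t$ | $s_t+2b_t+o(\eta_t)$ |
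| Survivor of a gate of phase $t-1$ or $t$ | at least $(2-o(1))s_{t-1}>s_{t+1}$ |
| In a later block or phase, or a sink | at least $(1-o(1))s_{t+1}$ |

Since $i=O(\log\mu)$, we have $i\eta_t=o(b_t)$. The count therefore decides all duels of block $t$, then decides the gates of phase $t$ by increasing depth, and then eliminates the survivors of the duels.

In an undecided duel $a$, ballast and wires contribute equally to both sides. The score difference is exactly $M_a(x)$, so the decision is correct.

When a gate $g$ is decided, its inputs have been decided correctly and their survivors are still active. For an input $p$, candidate $p^0$ has thus been eliminated exactly when $\operatorname{val}(p)=1$. The score of $g^1$ minus that of $g^0$ is therefore $\sum_p\alpha_p\operatorname{val}(p)-T$, and this decision is correct too. The invariant follows for $t+1$.

**End of the count.** Let $c_*$ be the survivor of $g_*$. It has at least $2b(g_*)$ votes, and no ballot moves beyond it while it is active.

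Every other active candidate that is not a sink occurs in fewer than $2b(g_*)$ prefixes. For a gate $g$ of a phase $t\ge1$, the number is $2b(g)+O(\log^4\mu)$, whereas $b(g_*)\ge b(g)+\eta_L-1$. For a detector it is $O(s_0)=o(s_L)$. Hence $c_*$ outlasts all these candidates.

Once they are gone, suppose that $z_i$ is the first active sink in the list $z_1,\dots,z_r$. Then $c_*$ holds its $h+1$ ballast votes and all the votes of $Z_1,\dots,Z_{i-1}$. By (5), it has strictly more votes than $z_i$. So $c_*$ is never eliminated, which proves the simulation property.

### 4.5 Proof of the Balance Property

Write $\mathbb E_Q$ and $\Pr_Q$ for conditioning the input on a set $Q$. We show that **every partition of the inputs into at most $2^{(1-\delta)H}$ rectangles satisfies**

$$\sum_{Q}\Pr(Q)\,\big|\mathbb E_Qf\big|=o(1).\tag{6}$$

The bound is uniform over partitions. Refining a partition cannot decrease the left-hand side. We first refine it so that almost every cell leaves many choices of some level uncertain, while fixing the choices of all higher levels.

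**Open cells.** Start from a rectangle of the partition, and process the levels $t=L,L-1,\dots,1$, followed by $t=0$ in wide elections. Let $Q$ be the current cell. Call a candidate $c$ *light* for $v\in V_t$ if

$$\Pr\nolimits_Q(x_{v,t}=c)\le\tau_t:=A_t^{-\delta/4}.$$

Let $\lambda(x)$ be the number of voters of $V_t$ whose choice at level $t$ is light. If $\mathbb E_Q\lambda\ge\delta|V_t|/4$, stop and declare $Q$ *open of level $t$*. Otherwise, split $Q$ according to the vector $(x_{v,t})_{v\in V_t}$ and continue in each part. All cells are rectangles.

We claim that a random input ends in an open cell w.h.p. Under $\Pr_Q$, the variable $\lambda$ is a sum of independent indicators. At a step where we do not stop, Chebyshev's inequality gives $\lambda\le\delta|V_t|/2$ except with probability $O(1/n)$. Over all levels, these exceptions have probability $O(L/n)=o(1)$.

A voter has at most $1/\tau_t$ candidates that are not light. In a given cell, the number of level-$t$ vectors with $\lambda\le\delta|V_t|/2$ is therefore at most

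$$(2/\tau_t)^{|V_t|}A_t^{\delta|V_t|/2}\le A_t^{7\delta|V_t|/8}.$$

So the inputs that never stop and meet no exception account for at most $2^{(1-\delta)H}2^{7\delta H/8}$ choice vectors. They have probability at most $2^{-\delta H/8}$, which proves the claim.

We treat the open cells of positive level first, and return to level $0$ at the end.

**Two samples from a cell.** Draw a random input $X$, and let $Q$ be its final cell. Draw $X'$ from $\Pr_Q$, independently of $X$ given $Q$. Draw an independent uniform bit $\omega_v$ for each free voter. Form $Y$ by giving $v$ her choices in $X$ if $\omega_v=0$, and her choices in $X'$ otherwise. The tables of $Y$ are those of $X$.

Since $Q$ is a rectangle, $Y$ has law $\Pr_Q$ given $Q$. Unconditionally, each of $X,X',Y$ has the original input distribution. In particular, $X$ and $X'$ are typical w.h.p.

Suppose that $Q$ is open of level $t\ge1$. In what follows, a property holds w.h.p. if the probability that this case occurs and the property fails is $o(1)$.

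For a duel $a$ of block $t$, let $W_a$ be the set of voters $v$ for whom $X_{v,t}$ is light and belongs to $a$. These sets are disjoint. By Chebyshev's inequality and (4), w.h.p.

$$\sum_a|W_a|\ge\delta|V_t|/8\ge\delta q_ts_t/5 .$$

By (T1), $|W_a|\le3s_t$. Hence the set $\mathcal A$ of duels with $|W_a|\ge\delta s_t/10$ has size at least $\delta q_t/30$.

Put $\Delta=s_t\mu^{-\delta^2/5}$. We claim that w.h.p., for each duel $a$ of block $t$ and each duel $a'$ of a block $u\le t$, including $a'=a$,

$$\big|\{v\in W_a: v\text{ touches }a'\text{ in }X'\}\big|\le\Delta.\tag{7}$$

Indeed, condition on $Q$ and on a typical $X'$. At most $3s_u\le3s_t$ voters touch $a'$ in $X'$. They belong to $W_a$ independently, each with probability at most $2\tau_t\le2\mu^{-\delta^2/4}$. The expected count is at most $\Delta/6$, so (7) fails with probability at most $2^{-\Delta}$. Since $\Delta\ge\mu^{\delta/2}$, a union bound over at most $\mu^2$ pairs proves the claim.

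Let $k$ be the largest integer with $(2/\gamma)^k\le\mu^{\delta/4}$, so that $k=\Theta(\log\mu)$. For each $a\in\mathcal A$, discard from $W_a$ the at most $\Delta$ voters who also touch $a$ in $X'$. From the rest, take $k$ disjoint sets $W_{a,1},\dots,W_{a,k}$, each of size $w=\lfloor\delta s_t/(20k)\rfloor$. All such selections follow a fixed rule that does not look at $\omega$.

For $v\in W_{a,i}$, let $\Gamma_v$ be the set of tests that $v$ touches in $X$ or in $X'$, excluding $a$ and the duels of blocks after $t$. Then $|\Gamma_v|\le2L$. By (T2) and (7), any given test lies in $\Gamma_v$ for at most $2\Delta$ voters $v\in W_{a,i}$.

**Isolating many duels.** Color all tests independently and uniformly with the colors $0,1,\dots,k$. Call $v\in W_{a,i}$ *clean* if no test in $\Gamma_v$ has color $0$ or $i$. This has probability at least

$$\Big(1-\frac2{k+1}\Big)^{2L}\ge\beta,$$

where $\beta>0$ depends only on $\delta$, because $L=O(k)$.

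Two voters with disjoint sets $\Gamma_v$ are clean independently. The number of clean voters in $W_{a,i}$ thus has variance at most $w(1+4L\Delta)$. By Chebyshev's inequality, it is smaller than $d=\lfloor\beta w/2\rfloor$ with probability $O(L\Delta/w)=\mu^{-\Omega(1)}$.

Call $a\in\mathcal A$ a *target* if it has color $0$ and each $W_{a,i}$ contains at least $d$ clean voters. W.h.p., at least $|\mathcal A|/(2k)$ members of $\mathcal A$ have color $0$. By Markov's inequality, w.h.p. only $|\mathcal A|\mu^{-\Omega(1)}$ members lack clean voters. So there are $\Omega(q_t/k)$ targets w.h.p.

For each target $a$ and each $i$, *select* $d$ clean voters of $W_{a,i}$. Let $\xi_i$ collect the bits $\omega_v$ of the voters selected with index $i$, over all targets. Let $\mathcal G$ consist of $X$, $X'$, the coloring, and the bits of all unselected voters. Given $\mathcal G$, the selected bits are independent and uniform. The tests depend on them as follows.

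- Duels of blocks after $t$ are constant, since their choices are fixed in $Q$.
- Any other test of color $i\ge1$ does not depend on $\xi_i$.
- Any other test of color $0$ is constant unless it is a target.
- A target depends only on its own selected voters.

A voter selected for $a$ touches $a$ in $X$ but not in $X'$. She contributes $\pm\mathbf 1[\omega_v=0]$ to its margin. Therefore

$$M_a(Y)=\theta_a+U_{a,1}+\dots+U_{a,k},$$

where $\theta_a$ is determined by $\mathcal G$, and the $U_{a,i}$ are independent sums of $d$ uniform $\pm\frac12$ variables. Given $\mathcal G$, we obtain

$$f(Y)=\pm\,G_1\cdots G_k\prod_{\text{targets }a}\operatorname{sgn}\Big(\theta_a+\sum_iU_{a,i}\Big),\tag{8}$$

where $G_i$ is $\pm1$-valued and does not depend on $\xi_i$.

**Most offsets are small.** If $|\theta_a|>k\sqrt d$, then $|M_a(Y)|$ or $|\sum_iU_{a,i}|$ exceeds $k\sqrt d/2$. By Hoeffding's inequality, the second event has probability at most $2e^{-k/2}=\mu^{-\Omega(1)}$ given $\mathcal G$. Thus w.h.p. it occurs for at most $q_t\mu^{-\Omega(1)}$ targets.

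For the first event, note that $d=d_t$ depends only on the level, and that $k\sqrt{d_u}=\Theta(\sqrt{s_u\log\mu})$ for each level $u\ge1$. Under the unconditional law of $Y$, the margin of a duel of block $u$ is a sum of independent centered variables bounded by $1$, with total variance at most $3s_u$. By Bernstein's inequality, its absolute value exceeds $k\sqrt{d_u}/2$ with probability $\mu^{-\Omega(1)}$. Apply Markov's inequality in each block, and take a union bound over the $L$ blocks. W.h.p., in every block only a $\mu^{-\Omega(1)}$ fraction of the duels have such a margin.

Consequently, w.h.p. at least $\Omega(q_t/k)\ge\mu^{\delta/2}$ targets satisfy $|\theta_a|\le k\sqrt d$. This event is determined by $\mathcal G$.

**Cancellation.** On that event, apply (1) to (8). Different targets use disjoint sets of bits, so the cube average of their product is the product of their cube averages. Every factor lies in $[0,1]$, and (2) applies to at least $\mu^{\delta/2}$ of them. Hence

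$$\big|\mathbb E[f(Y)\mid\mathcal G]\big|\le\exp\big(-(\gamma/2)^k\mu^{\delta/2}\big)\le\exp(-\mu^{\delta/4}).$$

Since $\mathcal G$ determines $Q$, we have $|\mathbb E_Qf|\le\mathbb E\big[\,|\mathbb E[f(Y)\mid\mathcal G]|\;\big|\;Q\big]$. The open cells of positive level therefore contribute $o(1)$ to (6).

**Open cells of level 0.** In such a cell $Q$, all duels are constant and the values of the groups are independent. Let $p_j$ be the probability under $\Pr_Q$ that group $j$ has a marked member. Then

$$|\mathbb E_Qf|=\prod_{j=1}^J|1-2p_j|.$$

We may assume that $Q$ has the following two properties, since the cells violating them have total probability $o(1)$.

First, $\sum_jp_j\le J/\sqrt\kappa$. This follows from Markov's inequality, as the sum has mean at most $J/\kappa$ over all cells. In particular, only $o(J)$ groups have $p_j>1/2$.

Second, the set of table configurations allowed by $Q$ has prior probability at least $2^{-2H}$. Indeed, the refinement did not change this set, and there were at most $2^H$ original rectangles.

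By the second property, the relative entropy of the tables under $\Pr_Q$ with respect to their prior is at most $2H$. As the prior is a product, the relative entropies of the individual entries sum to at most $2H$. Call a private candidate *suppressed* if its probability of being marked under $\Pr_Q$ is below $\kappa^{-2}/2$. Each such candidate contributes $\Omega(\kappa^{-2})$ to the sum. There are therefore $O(H\kappa^2)=m^{o(1)}$ suppressed candidates. Since $\tau_0=m^{-\delta/4+o(1)}$, each voter's choice is both light and suppressed with probability $o(1)$.

Because $Q$ is open, at least $\delta N/8$ voters make a light choice with probability at least $\delta/8$. Choices and tables are independent under $\Pr_Q$. Each of these voters is thus marked with probability at least $(\delta/8-o(1))\kappa^{-2}/2$.

These voters occupy $\Omega(J)$ groups. So $\Omega(J)$ groups satisfy $\Omega(\kappa^{-2})\le p_j\le1/2$, and

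$$|\mathbb E_Qf|\le\exp\big(-\Omega(J\kappa^{-2})\big)=\exp\big(-\Omega(n^{1/4})\big).$$

This completes the proof of (6).

### 4.6 Size of the Lower Bound

**Asymptotics of $H$.** We have $|V_t|=(1+o(1))\pi N$ for $t\ge1$, and

$$L=(1+o(1))\frac{(1-2\delta)\ln\mu}{-\ln(1-\delta)}.$$

Up to $O(1)$, the numbers $\log A_1,\dots,\log A_L$ form an arithmetic progression from $(1-\delta)\log\mu$ to $\delta\log\mu$. Their mean is thus $\frac12\log\mu+O(1)$. Using $-\ln(1-\delta)\le\delta/(1-\delta)$, we get

$$\sum_{t=1}^L|V_t|\log A_t\ge(1-5\delta-o(1))\,\frac{\ln2}{2}\,n(\log\mu)^2 .$$

In wide elections, level $0$ adds $(1-\delta-o(1))\,n\log m$. In other elections, $n\log m=o(n(\log\mu)^2)$. In both cases,

$$H\ge(1-5\delta-o(1))\,\Phi(n,m).\tag{9}$$

**From balance to communication.** Take a randomized protocol for IRV with error at most $\varepsilon<1/2$, and run it on $P(x)$ for a random input $x$. Each ballot depends on the input of at most one participant. For fixed coins, the inputs reaching any node of the protocol therefore form a rectangle.

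Translate the announced winner into a guess $\hat f\in\{-1,1\}$ for $f(x)$, guessing $1$ if it is neither $g_*^0$ nor $g_*^1$. By the simulation property, $\mathbb E[\hat ff]\ge1-2\varepsilon-o(1)$.

Now fix the coins and cut the protocol tree at depth $\lfloor(1-\delta)H\rfloor$. This gives a partition to which (6) applies, and $\hat f$ is constant on each part where the protocol has finished. The executions that finish by that depth thus contribute $o(1)$ to $\mathbb E[\hat ff]$. Averaging over the coins gives

$$\Pr\big(\text{more than }(1-\delta)H\text{ bits are sent}\big)\ge1-2\varepsilon-o(1).\tag{10}$$

This probability is positive for large $\mu$. By (9), $R_\varepsilon(n,m)\ge(1-6\delta-o(1))\Phi(n,m)$. Since $\delta$ can be taken arbitrarily small, the upper bound (3) gives our main result.

**Theorem 1.** *Fix $\varepsilon\in[0,1/2)$, and consider IRV with ties broken by candidate index. As $\min\{n,m\}\to\infty$, with no other condition on $n$ and $m$,*

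$$R_\varepsilon(n,m)\sim D(n,m)\sim n\log m+\frac{\ln2}{2}\,n\big(\log\min\{n,m\}\big)^2 .$$

### 4.7 Discussion of the Tie-Breaking Rule

By relabeling the candidates, Theorem 1 holds for every fixed tie-breaking order.

When $n\ge m^3$, the lower bound holds under any way of breaking ties. Such elections are not wide, so Section 4.4 uses the tie-breaking rule only between the two candidates of a node. Ties in gates disappear if we double all weights and replace each threshold $T$ by $2T-1$. A duel of block $t$ has margin zero with probability $O(s_t^{-1/2})$. Since

$$\sum_tq_ts_t^{-1/2}=O\big(m^{3(1-\delta)/2}n^{-1/2}\big)=o(1),$$

no duel is tied w.h.p., and (10) remains valid.

## 5 Related Settings

In this section, ties are again broken by candidate index.

### 5.1 Elections of Arbitrary Size

Theorem 1 gives $R_\varepsilon=\Omega(\Phi)$ once $\mu$ exceeds a constant that depends on $\varepsilon$. Two standard arguments cover the remaining cases.

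**Few voters.** If $n$ is bounded, then $\Phi=O(\log m)$. For fixed coins, a protocol of cost $K$ has at most $2^K$ outputs. Consider a profile in which all voters rank the same uniformly random candidate first. Correctness requires $2^K\ge(1-\varepsilon)m>m/2$, so $K=\Omega(\log m)$.

**Few candidates.** If $m$ is bounded, then $\Phi=O(n)$. Let $\lceil n/2\rceil$ voters rank candidate $0$ first, and let the others rank candidate $1$ first. Moving any one voter from the first camp to the second changes the winner. Each voter of the first camp must therefore speak with probability at least $1-2\varepsilon$, which costs $\Omega(n)$ bits.

Together with (3), this gives the following.

**Theorem 2.** *Fix $\varepsilon\in[0,1/2)$. For all $n\ge1$ and $m\ge2$, both $D(n,m)$ and $R_\varepsilon(n,m)$ are $\Theta\big(n\log m+n(\log\min\{n,m\})^2\big)$, with constants depending only on $\varepsilon$.*

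### 5.2 Expected Communication

One may instead charge a protocol for its expected number of bits on its worst profile. Inequalities (9) and (10) bound this quantity directly.

**Theorem 3.** *Fix $\varepsilon\in[0,1/2)$. As $\mu\to\infty$, every protocol for IRV with error at most $\varepsilon$ sends at least $(1-2\varepsilon-o(1))\Phi(n,m)$ bits in expectation on some profile. In particular, under this measure PPR is asymptotically optimal among zero-error randomized protocols.*

### 5.3 STV

STV with $\ell$ seats elects a candidate whose score reaches the Droop quota $\lfloor n/(\ell+1)\rfloor+1$, and transfers its surplus. When nobody reaches the quota, it eliminates as IRV does. If only as many candidates remain as there are vacant seats, they are all elected.

Fix $\ell$. In Section 4.3, use $\ell+2$ additional sinks, and give $Z_i$ the capacity $\min\{2^{i-1}h,\lfloor n/(\ell+1)\rfloor\}$. All voters still fit, and (5) still holds.

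Before $g_*$ is decided, no candidate reaches the quota, and more than $\ell$ sinks are active. Afterwards, as long as $c_*$ is active, no other candidate can reach the quota. STV therefore follows the IRV count until $c_*$ is elected, either by reaching the quota or as one of the last $\ell$ candidates. On a typical input, the committee contains $c_*$ and excludes its partner, so it determines $f(x)$. The argument of Section 4.6 then applies.

**Theorem 4.** *Fix $\ell\ge1$ and $\varepsilon\in[0,1/2)$. As $\mu\to\infty$, computing the $\ell$-seat STV committee under the Droop quota with error at most $\varepsilon$ requires at least $(1-o(1))\Phi(n,m)$ bits, for any method of transferring surpluses.*

## 6 Discussion

For IRV with a fixed tie-breaking order, PPR has the optimal worst-case cost up to a factor $1+o(1)$ whenever voters and candidates are both numerous. This remains true when protocols may use randomness and fail with any fixed probability below $1/2$.

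Three questions remain. We have not determined the second-order term, which matters for elections of practical size. Our hard profiles are highly structured, and it would be useful to know the optimal cost under natural preference models. Finally, Theorem 4 is only a lower bound. With fractional surplus transfers, a candidate of low score may have many supporters, so the count behind (3) does not carry over directly to STV.

## A Technical Appendix

### A.1 Routes and Typical Inputs

**Existence of the routes.** Generate the routes independently, as follows. A route contains $1$ with probability $\pi$. If it contains $t$, it omits $t+1$. If it omits $t$, it contains $t+1$ with probability $\delta$. Since $(1-\pi)\delta=\pi$, every level is included with probability $\pi$. Hence

$$\mathbb E|V_t|=\pi N=2\bar q_ts_t,\qquad \mathbb E|V_{t,u}|=\pi N(1-\delta)^{u-t-1}=2\bar q_us_{t+1}\quad(u>t).$$

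Each of these sizes is binomial with mean $\Omega(\mu^{2\delta})$. By Chebyshev's inequality, its relative deviation exceeds $\mu^{-\delta/2}$ with probability $O(\mu^{-\delta})$. There are only $O(\log^2\mu)$ pairs $(t,u)$, so some family of routes satisfies (4).

**Typicality.** We use two forms of the Chernoff bound for a sum $S$ of independent indicators:

$$\Pr(|S-\mathbb ES|>\zeta\,\mathbb ES)\le2e^{-\zeta^2\mathbb ES/3}\quad(0<\zeta\le1),\qquad \Pr(S\ge y)\le2^{-y}\quad(y\ge6\,\mathbb ES).$$

By (4), a count in (T1) has mean $(1+O(\mu^{-\delta/2}))s$, where $s=\Omega(\mu^\delta)$. The first bound gives a failure probability of $\exp(-\Omega(\mu^{\delta/3}))$.

In (T2), two duels of the same block have no common voter. If the other test is a duel of block $u\ne t$, the mean count is at most $|V_t|/(q_tq_u)=O(s_t\mu^{-\delta})$. If it is a group, the mean is at most $\kappa/q_t=O(s_t\mu^{-3/4})$. In (T3), the mean is $O(s_1\kappa^{-2})=O(s_1\mu^{-1/2})$. In each case, the second bound gives a failure probability of $\exp(-\Omega(\mu^{2\delta/3}))$.

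There are $\mu^{O(1)}$ conditions in total, so all of them hold w.h.p.

### A.2 Cube Average of a Threshold

We prove (2). By the central limit theorem, there is an absolute constant $c_0\in(0,1)$ with the following property for all large $d$: each $U_i$ falls with probability at least $c_0$ in any given half-open interval of length $\sqrt d$ contained in $[-4\sqrt d,4\sqrt d]$.

Let $S_i=\theta+U_1^0+\dots+U_i^0$. Consider the event that, for every $i=1,\dots,k$,

$$S_i\in(1-i/k)\theta+[-\sqrt d,0)\qquad\text{and}\qquad U_i^1\in[3\sqrt d,4\sqrt d).$$

Recall that $S_0=\theta$ and $|\theta|/k\le\sqrt d$. Given the conditions for smaller indices, the first condition asks $U_i^0$ to lie in a half-open interval of length $\sqrt d$ inside $[-2\sqrt d,2\sqrt d]$. The event therefore has probability at least $c_0^{2k}$.

On this event, $S_k\in[-\sqrt d,0)$ and $U_i^1-U_i^0\ge\sqrt d$ for every $i$. Among the $2^k$ sums $\theta+\sum_iU_i^{e_i}$, only the one with $e=(0,\dots,0)$ is negative. The product of their signs is then $-1$. The cube average is thus at most $1-2c_0^{2k}$, which gives (2) with $\gamma=c_0^2$.
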